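# How Many Neurons Does the Swiss Roll Need? Sharp Width Bounds from Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with one hidden layer can separate any two disjoint compact sets, but little is known about the width that a specific dataset requires. We determine this width, up to logarithmic factors, for two standard datasets. A swiss roll with $T$ turns requires $\tilde\Theta(T^{3/2})$ neurons, and $T$ concentric shells with alternating labels in a fixed dimension $d$ require $\tilde\Theta(T^{(d+1)/2})$. The lower bound holds for alternating layers of any analytic function with strictly convex level sets. It constrains only the sign of the output and allows arbitrary real weights. The upper bound spends one neuron on each face of a nested family of polytopes, so this elementary construction is essentially optimal. For the equal-area versions of both datasets, we also show that $L\ge2$ hidden layers require $\Theta(T^{1/L})$ neurons. This determines the exponent at every fixed depth.

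## 1. Introduction

Universal approximation theorems guarantee that one hidden layer suffices for any classification problem with a margin (Cybenko, 1989; Hornik, 1991). They do not say how the width depends on the shape of the classes.

Lee, Mammadov and Ye (2024) open their study of this dependence by asking which depths and widths classify a swiss roll, that is, two interleaved spirals. This dataset has been a benchmark since Lang and Witbrock (1988). Their answer is a construction: cover the data by polytopes, and build a three-layer network with one first-layer neuron per face. They leave the optimality of their covers open. We address the quantitative form of their question: *how many neurons are necessary and sufficient for a swiss roll with $T$ turns?*

The usual lower bound restricts the network to a line and counts sign changes (Telgarsky, 2015). For one hidden layer it gives $\Omega(T)$, whether the layers of data are flat or curved. Going further is difficult for two reasons. A hyperplane crosses many layers, so one neuron might be useful in many places. Also, a classifier only needs the correct sign, so its magnitude may vary enormously over the domain. Lower bounds for approximating a function therefore do not apply, and our own optimal networks exploit this freedom.

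Our contributions are as follows.

- **A lower bound from curvature.** With arbitrary weights, $T$ alternating strictly convex layers in $\mathbb R^d$ force a two-layer network to have width at least $(T/(d^C\log^2T))^{(d+1)/2}$ (Theorem 3.1). This is the main result.
- **Optimality of polytope constructions.** Nested polytopes attain this exponent for the swiss roll and for concentric shells (Proposition 3.2). The smallest polytope-basis cover of the swiss roll has $\Theta(T^{3/2})$ faces (Proposition 3.4).
- **The effect of depth.** For the equal-area versions of these datasets, the optimal size with $L\ge2$ hidden layers is $\Theta(T^{1/L})$ (Proposition 3.5).

## 2. Preliminaries

**Notation.** Let $\sigma(t)=\max\{0,t\}$. We write $B(x,r)$ for a closed Euclidean ball, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\omega_d$ for its volume. The volume of a convex set or a surface $K$, in its own dimension, is $|K|$. A tilde in $\tilde\Theta$ or $\tilde\Omega$ hides powers of $\log T$.

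**Network architectures.** We follow the terminology of Lee et al. (2024). A *two-layer network* $d\xrightarrow{\sigma}n\to1$, with $n\ge1$, computes
$$F(x)=v_0+\sum_{k=1}^n v_k\sigma(w_k\cdot x+b_k).$$
A network *classifies* $\mathcal X=\mathcal X_+\cup\mathcal X_-$ if it is positive on $\mathcal X_+$ and negative on $\mathcal X_-$. Let $\mathsf W_L(\mathcal X)$ be the least total number of hidden neurons in such a network with $L$ hidden layers.

A *polytope-basis cover* of $\mathcal X$ is a finite family of convex polytopes $P_i,Q_j$ such that $\sum_i\mathbf 1_{P_i}-\sum_j\mathbf 1_{Q_j}-\frac12$ is positive on $\mathcal X_+$ and negative on $\mathcal X_-$.

**Definition 2.1.** Given a function $\Phi$ on a compact domain, a frequency $T$, and a thickness $\vartheta\le1/4$, the *layered dataset* $\mathcal X(\Phi,T,\vartheta)$ has classes
$$\mathcal X_+=\{x:\operatorname{dist}(T\Phi(x),2\mathbb Z)\le\vartheta\},\qquad \mathcal X_-=\{x:\operatorname{dist}(T\Phi(x),2\mathbb Z+1)\le\vartheta\}.$$

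**Example 2.2.** Take the domain $\{1\le|x|\le2\}$, thickness $\vartheta=1/4$, and $\alpha\in[1,2]$.

- The *shells* $\mathcal S^d_{T,\alpha}\subset\mathbb R^d$ are given by $\Phi(x)=|x|^\alpha$.
- The *swiss roll* $\mathcal R_{T,\alpha}\subset\mathbb R^2$ is given by $T\Phi(x)=T|x|^\alpha-\arg(x)/\pi$, which is well defined modulo $2$. Each arm makes $\Theta(T)$ turns.

The layers are equally spaced when $\alpha=1$. We call $\alpha=2$ the *equal-area* case, since consecutive planar layers then have the same area.

**Definition 2.3.** A real function $\Phi$ on $2\mathbb B$ is *$\kappa$-curved* if it extends holomorphically to $\{z\in\mathbb C^d:|z|<3\}$ with $|\Phi|\le\kappa$, and $G=e^\Phi$ satisfies
$$|\nabla G|\ge1/\kappa,\qquad\nabla^2G\succeq I/\kappa\qquad\text{on }2\mathbb B.$$

Suppose an analytic function has a level set with definite second fundamental form at a regular point. Then a multiple of that function is $\kappa$-curved for some $\kappa$, after rescaling a neighborhood of the point.

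## 3. Main Contributions

We first determine the width of two-layer networks. We then compare it with the sizes of polytope-basis covers and of deeper networks.

### 3.1. Curvature-Dependent Bounds on Widths

**Theorem 3.1.** *For every $\kappa$ there is a constant $C$ with the following property. Let $d\ge2$, $T\ge4$ and $1/T\le\vartheta\le1/4$, and let $\Phi$ be $\kappa$-curved. Then the dataset $\mathcal X(\Phi,T,\vartheta)$ on $\mathbb B$ satisfies*
$$\mathsf W_1\ \ge\ \left(\frac{T}{d^C\log^2T}\right)^{(d+1)/2}.$$

*Proof sketch.* A tangent hyperplane follows a layer along a plate of thickness $1/T$ and radius $1/\sqrt T$. The domain consists of about $T^{(d+1)/2}$ such plates. We show that, on average, each plate costs a neuron.

We group nearly identical neurons into clusters and give each cluster a mass that accounts for cancellation. An oscillating test function then shows that wherever a heavy cluster passes, a cluster of comparable mass must be tangent to the layers. Applying this twice produces tangent clusters throughout a region of full dimension.

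This argument fails if much heavier neurons are nearby. We therefore work in a convex body that maximizes volume minus penalties for surface area and for neurons. Maximality shows that every cap of this body contains few tangency points. A cap cut off by a suitable heavy cluster must contain many, and comparing the two counts gives the bound. The full proof is in Appendix B.1. ∎

**Proposition 3.2.** *There is an absolute constant $C$ such that, for $d\ge2$, $T\ge4$ and $\alpha\in[1,2]$,*
$$\mathsf W_1(\mathcal S^d_{T,\alpha})\le(CT)^{(d+1)/2},\qquad \mathsf W_1(\mathcal R_{T,\alpha})\le CT^{3/2}.$$

**Corollary 3.3.** *There are absolute constants $c,C>0$ such that, in the same range,*
$$\frac{c\,T^{3/2}}{\log^3T}\le\mathsf W_1(\mathcal R_{T,\alpha})\le CT^{3/2},\qquad \left(\frac{T}{d^C\log^2T}\right)^{\frac{d+1}2}\le\mathsf W_1(\mathcal S^d_{T,\alpha})\le(CT)^{\frac{d+1}2}.$$

Both statements are proved in Appendix B.2. Flat layers need only $O(T)$ neurons. Theorem 3.1 can also be applied on an affine slice, so layers that are strictly convex in $k$ directions need $\tilde\Omega(T^{1+k/2})$ neurons in any ambient dimension. Each such direction costs a factor $\sqrt T$.

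### 3.2. Polytope-Basis Covers and Deeper Networks

**Proposition 3.4.** *The least total number of faces in a polytope-basis cover of $\mathcal R_{T,\alpha}$ is $\Theta(T^{3/2})$.*

The proof is in Appendix B.3. On the swiss roll, therefore, the three-layer construction of Lee et al. (2024, Theorem 3.4) saves at most a constant factor over two layers, whichever cover is used. Other deep networks do much better.

**Proposition 3.5.** *For fixed $d\ge2$ and $L\ge2$, both $\mathsf W_L(\mathcal S^d_{T,2})$ and $\mathsf W_L(\mathcal R_{T,2})$ are $\Theta(T^{1/L})$. Moreover, $\mathsf W_2(\mathcal S^d_{T,2})=O(d^{5/2}\sqrt T)$ uniformly in $d$.*

The proof is in Appendix B.4. For the equal-area datasets we obtain the following sizes.

| Hidden layers | Swiss roll | Shells in $\mathbb R^d$ |
|---|---|---|
| $1$ | $\tilde\Theta(T^{3/2})$ | $\tilde\Theta(T^{(d+1)/2})$ |
| $2$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
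| $L\ge3$ | $\Theta(T^{1/L})$ | $\Theta(T^{1/L})$ |

**Remark 3.6.** Take $T$ to be a sufficiently large fixed power of $d$. Then $\mathcal S^d_{T,2}$ is classified by a three-layer network of size polynomial in $d$. Every two-layer classifier has width $d^{\Omega(d)}$, regardless of its weights.

## 4. Conclusion

For spirals and concentric shells, one hidden layer needs essentially one neuron for each face of a polytope approximation of the layers. Reusing hyperplanes, cancelling neurons against each other, and taking huge weights save at most logarithmic factors. In the equal-area case, a second hidden layer removes the dependence of the exponent on the dimension.

**Limitations and future work.** We do not know whether the logarithmic factors in Theorem 3.1 can be removed. The proof uses correctness at every point of the two classes, so it does not cover finite samples or classifiers with a small error rate. We do not determine the exponent for saddle-shaped layers, or for deeper networks when $\alpha\ne2$.

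# Appendix

**A.** Related Works  **B.** Proofs  **C.** Additional Lemmas

## A. Related Works

**Dataset geometry and network size.** Sign changes along lines (Telgarsky, 2015) and Betti numbers (Ergen and Grillo, 2024; Lee et al., 2024) give lower bounds that hold for arbitrary weights. On our datasets they give at most $\Omega(T)$ for one hidden layer. We know of no earlier superlinear bound for either dataset with unrestricted weights. Parameter counting (Baum, 1988) shows that most labelings are hard, but says nothing about a given one. Brightwell et al. (1996) study which polyhedral dichotomies can be realized at all by one hidden layer of threshold units.

**Depth separation.** Eldan and Shamir (2016) proved an exponential $L^2$ lower bound for a radial function, under a measure with unbounded support. Daniely (2017), Safran et al. (2019) and Safran et al. (2024) treat bounded domains under restrictions on the weights. Recent work covers Gaussian measure (Bortolotto et al., 2026) and product measures with unrestricted weights (Zhu and Ren, 2027). These results concern approximation of function values, and do not exclude a small network with the correct sign. For sign representation on the Boolean cube, see Kane and Williams (2016) and Mukherjee and Basu (2017). The exponential bounds of the latter restrict the first-layer weights.

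**Sources of the methods.** Testing ridge functions against oscillations in other directions is the idea behind the Fourier argument of Eldan and Shamir. Lemma B.1 is inspired by the moment conditions for the Radon transform (Helgason, 1999). Accounting by caps goes back to cap coverings (Bárány and Larman, 1988). The rounding effect of a surface-area penalty is familiar from Cheeger sets (Alter et al., 2005). Lemma B.4 resembles the engulfing property of Monge–Ampère sections (Caffarelli and Gutiérrez, 1996).

The upper bounds combine known devices. Proposition 3.2 uses sequential peeling (Marchand et al., 1990) and polytope approximation of balls (Dudley, 1974). Proposition 3.5 uses digit extraction and votes among shifted copies, as in Lu et al. (2021).

## B. Proofs

Fix a continuous function $\psi:\mathbb R\to[-1,1]$ with $\psi(t+1)=-\psi(t)$. We require $\psi\ge0$ on $[-\vartheta,\vartheta]$, $\psi=1$ on $[-\vartheta/2,\vartheta/2]$, and $\psi=0$ on $[\vartheta,1-\vartheta]$. Every classifier $F$ of $\mathcal X(\Phi,T,\vartheta)$ satisfies $F\,\psi(T\Phi)\ge0$ on the whole domain.

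Set $\psi_0=\psi$ and $\psi_k(t)=-\frac12\int_t^{t+1}\psi_{k-1}$. Then $\psi_k'=\psi_{k-1}$ and $|\psi_k|\le1$.

### B.1. Proof of Theorem 3.1

#### B.1.1. Conventions and clusters

Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We write $a\lesssim b$ for $a\le d^Cb$. By Definition 2.3 and Cauchy's estimates,
$$c\le G\le C,\qquad c\le|\nabla G|\le C,\qquad cI\preceq\nabla^2G\preceq CI\qquad\text{on }2\mathbb B,\tag{1}$$
and the complex Hessian of $\Phi$ has operator norm at most $C$ on $\{|z|\le2\}$.

Let $F$ be a classifier of width $n$. We may assume that $n\le T^d$, and that $T/\log^2T$ exceeds any prescribed power $d^C$, since otherwise the theorem is trivial. The symbol $\mathsf P$ denotes any factor bounded by $T^{Cd^2}$. Put
$$\Lambda=T^{C_0d^2},\qquad J=\lceil\log_2(8nd)\rceil+1,\qquad N=\lceil(J+1)\log_2\Lambda\rceil,\qquad\delta=N/T.$$
The constant $C_0$ is fixed in Lemma B.2, and the factors $\mathsf P$ do not depend on it. We have $1/T\le\delta\le Cd^3\log^2T/T$, so $\delta$ is smaller than any prescribed power $d^{-C}$. It suffices to prove
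$$n\ge(d^C\delta)^{-(d+1)/2}.\tag{2}$$

Neurons whose hyperplanes miss $\mathbb B$ are affine on $\mathbb B$. By Lemma C.1(a) and a union bound, some unit vector has inner product at least $1/(2nd)$ in absolute value with the unit normal of every remaining neuron. Take it as the last coordinate direction. Write $x=(x',t)$ and $\hat x=(x',1)$. Since $\sigma(-s)=\sigma(s)-s$, on $\mathbb B$ we have
$$F(x)=F_0(x)+\sum_kc_k\,\sigma(t-p_k\cdot\hat x).$$
Here $F_0$ is affine, and the $p_k\in\mathbb R^d$ are at most $n$ distinct vectors with $|p_k|\le4nd$. We use this formula to define $F$ everywhere. Let $H_p=\{t=p\cdot\hat x\}$.

Join $k$ and $l$ when $|p_k-p_l|\le\tau:=T^{-7d}$. A *cluster* is a connected component $\gamma$ of this graph. Its parameter vectors have diameter at most $n\tau\le T^{-6d}$. Let $F_\gamma$ be the sum of its neurons, and let $H_\gamma$ be the hyperplane of one fixed member. The *foot* $o_\gamma$ is the unique minimizer of $G$ on $H_\gamma\cap2\mathbb B$.

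For $g\in C^2(\mathbb R^d)$, let $\|g\|_\gamma$ be the maximum of $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ on $\operatorname{conv}\{p_k:k\in\gamma\}$. The *mass* of $\gamma$ is
$$M(\gamma)=\sup\Big\{\Big|\sum_{k\in\gamma}c_kg(p_k)\Big|:\|g\|_\gamma\le1\Big\}.$$

Let $\Psi$ be continuous and supported in $\mathbb B$, with $|\Psi|\le1$. The function $g_\Psi(p)=\int\sigma(t-p\cdot\hat x)\Psi(x)\,dx$ is $C^2$, with
$$\nabla g_\Psi(p)=-\int_{t>p\cdot\hat x}\hat x\,\Psi\,dx,\qquad\nabla^2g_\Psi(p)=\int\hat x\hat x^\top\Psi(x',p\cdot\hat x)\,dx'.\tag{3}$$
In particular $\|g_\Psi\|_\gamma\le\mathsf P$. The definition of mass, followed by a supremum over $\Psi$, gives
$$\Big|\int F_\gamma\Psi\Big|\le M(\gamma)\|g_\Psi\|_\gamma,\qquad\int_{\mathbb B}|F_\gamma|\le\mathsf P\,M(\gamma).\tag{4}$$

The next lemma shows that other neurons cannot hide the mass of a cluster anywhere along its hyperplane.

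**Lemma B.1.** *Let $x_0\in H_\gamma\cap\mathbb B$ and $r_0=T^{-5d}$. Then $M(\gamma)\le\mathsf P\int_{B(x_0,r_0)}|F|$.*

*Proof.* Call the integral $I$, and write $x_0=(x_0',t_0)$. Let $E\subset\mathbb R^{d-1}$ be the ball of radius $\tau$ about $x_0'$. For $x'\in E$, the vertical segment $|t-t_0|\le r_0/2$ lies in $B(x_0,r_0)$. The kinks $t_k=p_k\cdot\hat x$ with $k\in\gamma$ satisfy $|t_k-t_0|\le4nd\tau+2n\tau\le r_0/4$.

Put $\epsilon=\tau/(16dn^2)$. Call $x'\in E$ *good* if
$$|t_k-t_l|\ge\epsilon|p_k-p_l|\ \text{ for all neurons }k,l,\qquad\text{and}\qquad\int_{|t-t_0|\le r_0/2}|F(x',t)|\,dt\le\frac{4I}{|E|}.$$
By Lemma C.1(b) and Markov's inequality, at least half of $E$ is good. Note that $1/|E|\le\mathsf P$.

*Moments of an isolated set.* Let $0<s\le\tau$. Suppose the parameters of $S\subset\gamma$ have diameter at most $ns$ and are at distance at least $s$ from all other parameters. Fix one of them, $p_S$, and let $t_S=p_S\cdot\hat x$. We claim that
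$$m_0=\sum_{k\in S}c_k,\quad m_1=\sum_{k\in S}c_k(p_k-p_S)\qquad\text{satisfy}\qquad s^2|m_0|+s|m_1|\le\mathsf PI.\tag{5}$$

For good $x'$, choose a smooth function $\zeta(t)$ that equals $1$ at the points $t_k$, $k\in S$, and vanishes at distance at least $\epsilon s$ from them. By mollification we can arrange $|\zeta^{(i)}|\le C(\epsilon s)^{-i}$ for $i\le2$. Then $\zeta$ vanishes at all other kinks. Since $\partial_t^2F$ consists of point masses $c_k$ at the points $t_k$,
$$m_0=\int F\zeta''\,dt,\qquad m_1\cdot\hat x=\int F\,\big((t-t_S)\zeta\big)''\,dt.$$
The support of $\zeta$ lies in the vertical segment, and $|t-t_S|\le4ns$ on it. Hence $s^2|m_0|\le\mathsf PI$ and $s|m_1\cdot\hat x|\le\mathsf PI$. By Lemma C.1(b), some good $x'$ has $|m_1\cdot\hat x|\ge\tau|m_1|/(16d)$. This proves (5).

*Summation over scales.* Take a minimum spanning tree of the parameters of $\gamma$. Its edges have length at most $\tau$. Split it recursively by deleting a longest edge, until only singletons remain. This produces fewer than $2n$ sets.

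If $S$ arises from its parent $S^+$ by deleting an edge of length $s_S$, then $S^+$ has diameter at most $ns_S$. By the cut property of minimum spanning trees, $S$ is at distance at least $s_S$ from its sibling. Edges deleted above $S^+$ were no shorter, so $S$ is at distance at least $s_S$ from all other parameters. Thus (5) applies to $S$ with $s=s_S$. It also applies to $\gamma$ with $s=\tau$.

Let $\|g\|_\gamma\le1$, and let $g_S$ be the first-order Taylor polynomial of $g$ at $p_S$. Telescoping gives
$$\sum_{k\in\gamma}c_kg(p_k)=\sum_{k\in\gamma}c_kg_\gamma(p_k)+\sum_{S\ne\gamma}\ \sum_{k\in S}c_k(g_S-g_{S^+})(p_k).$$
The affine function $g_S-g_{S^+}$ has absolute value at most $(ns_S)^2$ at $p_S$, and its gradient has norm at most $ns_S$. By (5), the term of each set, including $\gamma$, is at most $\mathsf PI$. ∎

#### B.1.2. An extremal convex body

For a convex body $K\subset\mathbb B$, define
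$$\#(K)=\big|\{\gamma:H_\gamma\cap\operatorname{int}K\ne\emptyset\}\big|+\big|\{\gamma:o_\gamma\in\operatorname{int}K\}\big|,$$
$$\mathcal E(K)=|K|-\frac{|\partial K|}{8d}-\eta\,\#(K),\qquad\eta=\frac{\omega_d}{16n}.$$
Since $\mathcal E(\mathbb B)\ge\frac34\omega_d$, a maximizing sequence cannot degenerate. Volume and surface area are continuous in the Hausdorff metric, and $\#$ is lower semicontinuous. By Blaschke's selection theorem, a maximizer exists. Fix one and call it $K$.

We have $|K|\ge\frac34\omega_d$. By Lemma C.1(a), a half-space that omits a point of $\frac1{2d}\mathbb B$ contains less than three quarters of $\mathbb B$. Hence
$$\tfrac1{2d}\mathbb B\subset K\subset\mathbb B.$$

A hyperplane $H$ meeting $\operatorname{int}K$ can be written as $\{\ell=1-h\}$, where $\ell$ is linear, $\max_K\ell=1$, and $0<h\le1$. We call $h$ its *depth*. Note that $1\le|\ell|\le2d$. Its *cap*, *base* and *dome* are
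$$K_H=K\cap\{\ell\ge1-h\},\qquad A=K\cap H,\qquad\Sigma=\partial K\cap\{\ell>1-h\}.$$
Suppose that removing the cap decreases $\#$ by $m$. Maximality of $K$ gives
$$|K_H|\ge\frac{|\Sigma|-|A|}{8d}+\eta\,m,\tag{6}$$
and both terms on the right are nonnegative.

Call $\gamma$ *active* if $H_\gamma$ meets $\operatorname{int}K$. Some cluster is active. Otherwise $F$ would be affine on $\frac1{4d}\mathbb B$, which contains a segment along which the label changes twice.

For an active cluster, (6) holds with $m\ge1$. Thus $\eta\le|K_{H_\gamma}|\le hd\,\omega_d/2$, and its depth is at least $1/(8nd)$.

Let $M_*$ be the largest mass of an active cluster, and set
$$\mathcal A_i=\{\gamma\text{ active}:M(\gamma)\ge M_*\Lambda^{-i}\},\qquad i=0,1,\dots$$

#### B.1.3. Heavy clusters force tangent clusters

An ellipsoid $Q=z+U\mathbb B$ is *admissible* if $Q\subset K$ and all its semi-axes lie in $[T^{-3d},\sqrt\delta]$. A hyperplane is *transversal in $Q$* if some $v\in U\mathbb B$ parallel to it satisfies
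$$\nabla G(z)\cdot v\ge C_1\delta.$$
The constant $C_1$ is fixed in the next proof.

**Lemma B.2.** *Let $i\le J$ and $\gamma\in\mathcal A_i$. Let $Q$ be admissible, with center $z\in H_\gamma$. Then there is $\gamma'\in\mathcal A_{i+1}$ such that $H_{\gamma'}$ meets $Q$ and is not transversal in $Q$.*

*Proof.* Suppose not. In particular, $H_\gamma$ is transversal. Consider
$$\Psi(x)=\psi(T\Phi(x))\,\big(1-4|U^{-1}(x-z)|^2\big)_+^N,$$
which is supported in $Q'=z+\frac12U\mathbb B$.

*Cancellation along lines.* Let $|U^{-1}v|=1$ and $\nabla G(z)\cdot v\ge C_1\delta/4$. Parametrize a line meeting $Q'$ as $x+sv$, where $x$ is the midpoint of its chord. The cutoff becomes $(a-4s^2)_+^N$ with $0\le a\le1$.

Put $\phi(s)=T\Phi(x+sv)$ and $\lambda=T\nabla\Phi(z)\cdot v$. Then $\lambda\ge cC_1N$. For complex $|s|\le4$ we have $|\phi'(s)-\lambda|\le CT\delta=CN$. Fix $C_1$ so large that Lemma C.2 applies. For every polynomial $q$ it gives
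$$\Big|\int q(s)\Psi(x+sv)\,ds\Big|\le4\cdot2^{-N}\max_{|s|\le4}|q(s)|.\tag{7}$$

*Lower bound.* Move from $z$ within $H_\gamma$, along a vector that witnesses transversality, normalized as above. Since $\phi'\ge N$, we reach a point $x_0$ with $T\Phi(x_0)\in\mathbb Z$ and $|U^{-1}(x_0-z)|\le1/N$.

On $B_0=B(x_0,r_0)$ we have $|\psi(T\Phi)|=1$, because $\vartheta\ge1/T$. We also have $|U^{-1}(x-z)|\le2/N$ there, so the cutoff is at least $(1-16/N^2)^N\ge\frac12$. Put $I=\int_{B_0}|F|$, which is positive. Since $F\Psi\ge0$, Lemma B.1 gives
$$\int F\Psi\ge I/2,\qquad M_*\Lambda^{-i}\le M(\gamma)\le\mathsf PI.\tag{8}$$

*Upper bound.* Let $\Gamma$ be the set of clusters $\gamma'$ for which $H_{\gamma'}$ meets $\operatorname{int}Q$. They are all active. For any other cluster, $H_{\gamma'}$ is at distance at least $T^{-3d}/2>2n\tau$ from $Q'$, so $F_{\gamma'}$ is affine on $Q'$. Therefore
$$F=F_1+\sum_{\gamma'\in\Gamma}F_{\gamma'}\quad\text{on }Q',\qquad F_1\text{ affine}.$$
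There are three kinds of terms.

1. If $\gamma'\in\Gamma\setminus\mathcal A_{i+1}$, then (4) gives $|\int F_{\gamma'}\Psi|\le\mathsf PM_*\Lambda^{-i-1}$.

2. If $\gamma'\in\Gamma\cap\mathcal A_{i+1}$, then $H_{\gamma'}$ is transversal. Let $p$ lie in the convex hull of the parameters of $\gamma'$. Changing the last coordinate of the witness by at most $n\tau$ makes it parallel to $H_p$. After normalization it satisfies the hypotheses of (7). By (3) and Fubini's theorem, $g_\Psi(p)$ and its first two derivatives are superpositions of the line integrals (7), with $\deg q\le2$ and $\max|q|\le\mathsf P$. Hence $\|g_\Psi\|_{\gamma'}\le\mathsf P2^{-N}$, and $|\int F_{\gamma'}\Psi|\le\mathsf P2^{-N}M_*$.

3. By (4), $\int_{B_0}|F_1|\le I+\mathsf PM_*$. Lemma C.1(b) bounds the coefficients of $F_1$ by $\mathsf P(I+M_*)$. Applying (7) in the direction of the witness for $H_\gamma$ gives $|\int F_1\Psi|\le\mathsf P2^{-N}(I+M_*)$.

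Since $2^{-N}\le\Lambda^{-i-1}$, these estimates and (8) give $I/2\le\mathsf PI/\Lambda$. This is a contradiction once $C_0$ is large. ∎

We now use the metric
$$\rho(x,y)=|x-y|+|G(x)-G(y)|^{1/2}$$
on $2\mathbb B$, with open balls $D(z,r)$. By (1),
$$\big|G(x)-G(z)-\nabla G(z)\cdot(x-z)\big|\le C|x-z|^2.\tag{9}$$
So $D(z,r)$ lies in a Euclidean ball of radius $r$ and in a slab of width $Cr^2$. Consequently
$$|D(z,r)|\le\omega_{d-1}(Cr)^{d+1}.\tag{10}$$
Let $\operatorname{Tan}(y)=\{x:\nabla G(y)\cdot(x-y)=0\}$ be the hyperplane tangent to the level set at $y$.

**Lemma B.3.** *There is a constant $C_2$ with the following property. Let $i\le J$, $\gamma\in\mathcal A_i$, $z\in H_\gamma\cap\mathbb B$, and $D(z,C_2\sqrt\delta)\subset K$. Then some $\gamma'\in\mathcal A_{i+1}$ has $o_{\gamma'}\in D(z,C_2\sqrt\delta)$ and $H_{\gamma'}=\operatorname{Tan}(o_{\gamma'})$.*

*Proof.* Let $Q$ have center $z$, semi-axis $4C_1\delta/|\nabla G(z)|$ along $\nabla G(z)$, and semi-axes $\sqrt\delta$ in the other directions. By (9), $Q\subset D(z,C\sqrt\delta)$, so $Q$ is admissible when $C_2$ is large. Take $\gamma'$ from Lemma B.2, and let $\xi$ be the component of $\nabla G(z)$ parallel to $H_{\gamma'}$.

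If $\xi\ne0$, set $v=C_1\delta\,\xi/|\xi|^2$. Since $\nabla G(z)\cdot v=C_1\delta$ and $H_{\gamma'}$ is not transversal,
$$1<|U^{-1}v|^2\le\tfrac1{16}+|v|^2/\delta.$$
In all cases, therefore, $|\xi|\le2C_1\sqrt\delta$.

Take $x\in H_{\gamma'}\cap Q$ and write $o=o_{\gamma'}$. The gradient of $G|_{H_{\gamma'}}$ at $x$ has norm at most $C\sqrt\delta$. By strong convexity,
$$0\ge G(o)-G(x)\ge-C\sqrt\delta\,|o-x|+c|o-x|^2.$$
Thus $|o-x|\le C\sqrt\delta$ and $|G(o)-G(x)|\le C\delta$, so $\rho(o,z)\le C\sqrt\delta$. The minimizer $o$ is interior to $2\mathbb B$, which gives $H_{\gamma'}=\operatorname{Tan}(o)$. ∎

**Lemma B.4.** *Let $y,z,o\in\mathbb B$, with $z\in\operatorname{Tan}(y)$ and $\rho(o,y)\le C_2\sqrt\delta$. Then some $z'\in\operatorname{Tan}(o)$ has $\rho(z',z)\le C\sqrt\delta$.*

*Proof.* Put $r=|z-y|$, and let $C_3\ge1$ be a large constant. If $r\le C_3\sqrt\delta$, then $\rho(z,y)\le Cr$ by (9), and we take $z'=o$.

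Otherwise, (1) and (9) give
$$|\nabla G(o)\cdot(z-o)|\le|(\nabla G(o)-\nabla G(y))\cdot(z-y)|+|\nabla G(o)\cdot(y-o)|\le Cr\sqrt\delta.$$
So the orthogonal projection $z''$ of $z$ onto $\operatorname{Tan}(o)$ satisfies
$$|z''-z|+|G(z'')-G(z)|\le Cr\sqrt\delta,\qquad|z''-o|\ge r/2.$$
On the ray from $o$ through $z''$, the derivative of $G$ is at least $cr$ at all points of $2\mathbb B$ at distance at least $r/4$ from $o$. Moving $z''$ along this ray by at most $C\sqrt\delta$ therefore gives a point $z'$ with $G(z')=G(z)$. This displacement is at most $r/4$ when $C_3$ is large, because the constants in this paragraph do not depend on $C_3$. ∎

**Lemma B.5.** *Let $i\le J-1$, $\gamma\in\mathcal A_i$ and $z_0\in H_\gamma\cap\mathbb B$. Suppose $D(z_0,R)\subset K$, where $C\sqrt\delta\le R\le1$ for a sufficiently large $C$. Then $D(z_0,R)$ contains at least $(cR/\sqrt\delta)^{d+1}$ feet.*

*Proof.* Let $\xi(y)$ denote the gradient of $G|_{H_\gamma}$. We first find $y_0\in H_\gamma$ with
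$$\rho(y_0,z_0)\le R/2,\qquad|\xi(y_0)|\ge cR.$$
If $|\xi(z_0)|\ge R$, take $y_0=z_0$. Otherwise move within $H_\gamma$ by a small constant times $R$, in a direction $u$ with $\xi(z_0)\cdot u\ge0$. Then (9) gives the first inequality and strong convexity gives the second.

Let $s=\epsilon R$ for a small constant $\epsilon$, and define
$$f=s^2\frac{\xi(y_0)}{|\xi(y_0)|^2},\qquad Y=\{z:|z-y_0|\le s,\ |\nabla G(y_0)\cdot(z-y_0)|\le s^2/2\}.$$
Then $\nabla G(y_0)\cdot f=s^2$, $|f|\le C\epsilon s$, and $|Y|\ge\omega_{d-1}(cs)^{d+1}$. For small $\epsilon$, both $Y$ and the segment $[y_0-f,y_0+f]\subset H_\gamma$ lie in $D(z_0,3R/4)$.

For $z\in Y$,
$$\nabla G(y_0\pm f)\cdot(z-y_0\mp f)=\nabla G(y_0)\cdot(z-y_0)\mp s^2+O(\epsilon s^2).$$
These two numbers have opposite signs. Hence $z\in\operatorname{Tan}(y)$ for some $y$ on the segment.

Apply Lemma B.3 at $y$. It gives $\gamma'\in\mathcal A_{i+1}$ with $H_{\gamma'}=\operatorname{Tan}(o_{\gamma'})$ and $\rho(o_{\gamma'},y)\le C_2\sqrt\delta$. Lemma B.4 gives $z'\in H_{\gamma'}$ with $\rho(z',z)\le C\sqrt\delta$. Applying Lemma B.3 to $\gamma'$ at $z'$ gives a foot within $\rho$-distance $C\sqrt\delta$ of $z$. All the balls used lie in $D(z_0,R)$, because $R/\sqrt\delta$ is large.

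Thus $Y$ is covered by $\rho$-balls of radius $C\sqrt\delta$ centered at feet in $D(z_0,R)$. The claim follows from (10). ∎

#### B.1.4. Completion of the proof

Let $h_i$ be the largest depth of $H_\gamma$ over $\gamma\in\mathcal A_i$. This sequence is nondecreasing and lies in $[1/(8nd),1]$. So there is $j\le J-1$ with $h_{j+1}\le2h_j$.

Fix $\gamma\in\mathcal A_j$ of depth $h=h_j$. Write $H=H_\gamma=\{\ell=1-h\}$, with base $A$ and dome $\Sigma$. Choose $q\in K$ with $\ell(q)=1$, and put $y=(1-h)q\in A$. By convexity,
$$B\big(y,h/(2d)\big)\subset K.\tag{11}$$

**STEP 1. The base is small.** Let $\Omega=\max_AG-\min_AG$. We claim that
$$\Omega\lesssim h+\delta,\qquad\operatorname{diam}A\lesssim\sqrt{h+\delta}.\tag{12}$$
The second bound follows from the first, by strong convexity at the midpoint of a diameter. To prove the first, suppose that $\Omega/(h+\delta)$ exceeds a sufficiently large power of $d$.

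Choose $a\in A$ with $|G(a)-G(y)|\ge\Omega/2$, and let $\varphi(s)=G(y+s(a-y))$. By (1),
$$\varphi'(\tfrac23)-\varphi'(\tfrac13)\ge c|a-y|^2,\qquad\Omega/2\le|\varphi'(\tfrac13)|+C|a-y|^2.$$
Hence one of the two trisection points $z$ of $[y,a]$, and one of the vectors $f=\pm(a-y)/3$, satisfy
$$\beta:=\nabla G(z)\cdot f\ge c(\Omega+|f|^2).$$
Moreover $z\pm f\in K$, and $B(z,h/(6d))\subset K$ by (11).

Put $\mu=2C_1\delta/\beta$. Our supposition gives $\mu\le1/(200d)$. Let $Q=z+U\mathbb B$ have semi-axis $2\mu\max\{|f|,4h\}$ along $f$ and semi-axes $8\mu h$ in the other directions. Then
$$z+2U\mathbb B\subset z+[-f/2,f/2]+B\big(0,h/(12d)\big)\subset K.$$
The semi-axes are at most $C\delta/\sqrt\beta+C\delta h/\beta\le\sqrt\delta$, and at least $c\delta h\ge T^{-3d}$. So $Q$ is admissible.

Let $H'=\{\ell'=1-h'\}$ be the hyperplane of a cluster in $\mathcal A_{j+1}$, and suppose it meets $Q$ at $x$. By the choice of $j$, we have $h'\le2h$. Since $2x-z\in K$, we get $\ell'(z)\ge1-4h$. Since $z\pm f\in K$, it follows that $|\ell'(f)|\le4h$.

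As $|\ell'|\ge1$, there is a vector $e$ with $|e|\le4h$ such that $f+e$ is parallel to $H'$. Both $\mu f$ and $\mu e$ lie in $\frac12U\mathbb B$, and
$$\nabla G(z)\cdot\mu(f+e)\ge\mu(\beta-Ch)\ge C_1\delta.$$
Thus every such $H'$ is transversal in $Q$. This contradicts Lemma B.2 and proves (12).

Projecting towards the origin shows that each point of $K_H$ is within distance $h$ of $A$. The cap also lies in a slab of width $h$. Therefore
$$|K_H|\le\omega_{d-1}\big(d^C(h+\delta)\big)^{(d+1)/2}.\tag{13}$$
Note that $\eta\ge\omega_{d-1}/(8nd)$ by Lemma C.1(a). If $h\lesssim\delta$, then $\eta\le|K_H|$ and (13) prove (2). From now on, we assume that $h/\delta$ exceeds a sufficiently large power of $d$.

**STEP 2. The base contains a disk of radius $\gtrsim\sqrt h$.** For $h>1/2$ this follows from (11), so let $h\le1/2$. Let $u$ be a unit vector parallel to $H$. Let $b$ be the length of the longest chord of $A$ in direction $u$, and let $\Pi$ be the volume of the orthogonal projection of $K_H$ onto $u^\perp$.

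Projecting towards the origin maps each chord of $K_H$ in direction $u$ into $A$, and shrinks it by a factor of at most $2$. Thus $|K_H|\le2b\Pi$.

Let $\nu$ be the outer unit normal of $\Sigma$, and let $\nu_H$ be a unit normal of $H$. Then $\int_\Sigma|\nu\cdot u|=2\Pi$ and $\int_\Sigma|\nu\cdot\nu_H|\ge|A|$. The triangle inequality for vector-valued integrals, followed by (6), gives
$$|A|^2+\frac{|K_H|^2}{b^2}\le|\Sigma|^2\le\big(|A|+8d|K_H|\big)^2.$$
The cap contains the cone over $A$ with apex $q$, so $|K_H|\ge|A|h/(2d^2)$. Hence $b^{-2}\le32d^3/h+64d^2$, that is, $b\gtrsim\sqrt h$.

Since $u$ was arbitrary, $A-A$ contains a disk of radius $\gtrsim\sqrt h$. By Minkowski's centroid theorem (see Schneider, 2014), a $k$-dimensional convex body $V$ with centroid $0$ satisfies $-V\subset kV$. So $A-A$ lies in a translate of $dA$, which proves the claim.

**STEP 3. There are many feet near the base.** Take the Minkowski average of this disk and the ball (11). We obtain $z_0\in H$ and $b_0\gtrsim\sqrt h$ such that
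$$Z=\{z_0+u+e:\ u\parallel H,\ |u|\le b_0,\ |e|\le h/(4d)\}\subset K.$$
Let $\xi$ be the component of $\nabla G(z_0)$ parallel to $H$. Convexity and (12) give $b_0|\xi|\le\Omega\lesssim h$, so $|\xi|\lesssim\sqrt h$.

Let $x\in D(z_0,R)$, and write $x-z_0=u+e$ with $u\parallel H$ and $e\perp H$. Then $|u|,|e|\le R$. By (1) and (9),
$$c|e|\le|\nabla G(z_0)|\,|e|\le CR^2+2|\xi|R.$$
Hence $D(z_0,R)\subset Z$ for $R=\sqrt h/d^C$ with a suitable $C$. This ball is open, so it lies in $\operatorname{int}K$. By Lemma B.5, the number $m$ of feet in it satisfies
$$m\ge\big(h/(d^C\delta)\big)^{(d+1)/2}.\tag{14}$$

**STEP 4. Comparison.** If $h>1/2$, then $n\ge m$ and (14) prove (2).

Otherwise consider the cap $K\cap\{\ell\ge1-2h\}$. The homothety with center $q$ and ratio $1/2$ maps it into $K_H$, so its volume is at most $2^d|K_H|$. On $Z$ we have $\ell\ge1-\frac32h$, so removing this cap removes all $m$ feet. By (6) and (13),
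$$\frac{\omega_{d-1}}{8nd}\,m\le\eta\,m\le2^d|K_H|\le\omega_{d-1}(d^Ch)^{(d+1)/2}.$$
Substituting (14) cancels $h$ and yields (2). This proves Theorem 3.1. ∎

### B.2. Proofs of Proposition 3.2 and Corollary 3.3

Let $\epsilon=c/T$ for a small absolute constant $c$. Choose a set $\mathcal U$ of at most $(C/\sqrt\epsilon)^{d-1}$ unit vectors such that every unit vector is at distance less than $\sqrt\epsilon$ from $\mathcal U$. In successive rounds $R=2,2-\epsilon,2-2\epsilon,\dots$, as long as $R\ge1$, list the affine functions
$$x\mapsto u\cdot x-(R-2\epsilon),\qquad u\in\mathcal U.$$
Call the whole list $a_1,\dots,a_m$. Its length is at most $(CT)^{(d+1)/2}$. Let $X_k$ be the compact set of data points at which $a_1,\dots,a_k\le0$.

If $R-\epsilon\le|x|\le2$, then some function of round $R$ is positive at $x$. So the data remaining at the start of round $R$ lie in $B(0,R)$, and $X_m=\emptyset$.

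On the cap $\{|x|\le R,\ u\cdot x\ge R-2\epsilon\}$, the function $T|x|^\alpha$ varies by at most $8c$. In the plane, the argument varies by $O(\sqrt\epsilon)$ there. For small $c$, the total variation of $T\Phi$ is less than $1/2$. Hence all points of $X_{k-1}\cap\{a_k\ge0\}$ have the same label $y_k\in\{\pm1\}$.

Set $F_m=0$, and suppose $F_k$ classifies $X_k$. The points of $X_{k-1}\cap\{a_k\ge0\}$ at which $y_kF_k\le0$ form a compact set on which $a_k>0$. So $F_{k-1}=F_k+y_kM_k\sigma(a_k)$ classifies $X_{k-1}$ when $M_k$ is large. The network $F_0$ proves Proposition 3.2.

For the corollary, substitute $x=\frac32e_1+z/20$. For complex $|z|<3$ we have $|\sum_ix_i^2-\frac94|<\frac12$ and $|x_2/x_1|\le\frac19$. Thus $(\sum_ix_i^2)^{\alpha/2}$ and $\arctan(x_2/x_1)$ are holomorphic and bounded there.

The function $r\mapsto e^{r^\alpha}$ has first and second derivatives at least $e$ on $[1,2]$. So $|x|^\alpha$ is $\kappa$-curved in the variable $z$, with an absolute $\kappa$. For the swiss roll, the angular term is a perturbation of size $O(1/T)$, which preserves this property for large $T$. Theorem 3.1 now gives both lower bounds, and bounded values of $T$ are absorbed in the constant $c$. ∎

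### B.3. Proof of Proposition 3.4

For the upper bound, enclose each cap from Appendix B.2 in a rectangle of size $2\epsilon\times O(\sqrt\epsilon)$. For small $c$, each rectangle still meets at most one class. Those that meet $\mathcal X_+$ form a cover with $O(T^{3/2})$ faces.

For the lower bound, use the coordinate $z$ from Appendix B.2 and fix a square $V\subset\mathbb B$. Given a cover, put $S=\sum_i\mathbf 1_{P_i}-\sum_j\mathbf 1_{Q_j}-\frac12$. For large $T$,
$$\int_VS\,\psi(T\Phi)\ge\frac12\int_V|\psi(T\Phi)|\ge c.$$
Intersecting with $V$ adds at most four edges to each polygon. It therefore suffices to show that $|\int_P\psi(T\Phi)|\le CkT^{-3/2}$ for every convex polygon $P\subset V$ with $k$ edges.

Put $X=\nabla\Phi/|\nabla\Phi|^2$. Two applications of the divergence theorem give
$$\int_P\psi(T\Phi)=\frac1T\int_{\partial P}\psi_1(T\Phi)\,X\cdot\nu+O(T^{-2}).$$
On each edge, measure arclength $s$ from the minimizer of $G$ on that edge. Strong convexity gives $|d\Phi/ds|\ge c|s|$. The part $|s|\le T^{-1/2}$ contributes $O(T^{-1/2})$ to the edge integral. One integration by parts, using $\psi_2$, gives the same bound for the rest. ∎

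### B.4. Proof of Proposition 3.5

On a ray, a network with hidden widths $d_1,\dots,d_L$ has at most $\prod_i(d_i+1)$ linear pieces. It must change sign $\Omega(T)$ times, which gives the lower bound.

For the upper bound, let $w=\lceil(16dT)^{1/L}\rceil$. We first compute $Ts^2$ modulo $2$ for $s\in[-2,2]$. Write $[r]_\mu$ for a nondecreasing step function with values in $\mu\mathbb Z$ and $|r-[r]_\mu|\le\mu$. Its jumps may be placed anywhere near the midpoints of the grid.

Start from $r_0=s$ and $u_0=0$. For $0\le k\le L-2$, set
$$a=[r_k]_{w^{-k-1}},\qquad r_{k+1}=r_k-a,$$
$$u_{k+1}=u_k-[u_k]_{2w^{L-k-1}}+2Ta\,r_{k+1}+(Ta^2\bmod2).$$
By induction, $u_k+Tr_k^2\equiv Ts^2\pmod2$. For $k\ge1$ we also have $|r_k|\le w^{-k}$ and $|u_k|\le10w^{L-k}$. So $|u_{L-1}|\le10w$, and $u_{L-1}$ equals $Ts^2$ modulo $2$ up to an error $1/(16d)$.

Each update is a sum of univariate piecewise affine functions with $O(w)$ pieces. Place the jumps away from the values that their inputs take on whole intervals of $s$. Then only finitely many $s$ hit a jump. This finite set can also be made to avoid any given finite set.

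Replace the jumps by steep ramps. We obtain a network with $L-1$ hidden layers of width $O(w)$ that computes $u_{L-1}$ outside an arbitrarily small neighborhood of that finite set. Build $2d+3$ versions whose exceptional neighborhoods are pairwise disjoint.

For each version, apply it to all coordinates of $x$ and add the results. For the swiss roll, also subtract a network that approximates a branch of $\arg(x)/\pi$ within $1/16$ outside an open sector. Use disjoint sectors for different versions. By universal approximation, these extra networks have size independent of $T$.

Outside its exceptional set, each sum has magnitude $O(dw)$ and equals $T\Phi(x)$ modulo $2$ up to an error $1/8$. In the last hidden layer, apply to each sum a piecewise linear function with $O(dw)$ pieces and values in $[-1,1]$. Choose it to be $+1$ within $3/8$ of the even integers in this range, and $-1$ within $3/8$ of the odd ones.

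Each data point is exceptional for at most $d+1$ versions, so the sum of the $2d+3$ votes has the correct sign. Every hidden layer has $O(d^2w)$ neurons. ∎

## C. Additional Lemmas

**Lemma C.1.** *Let $E\subset\mathbb R^k$ be a ball of radius $r$.*

*(a) We have $\omega_{k-1}\le k\omega_k/2$. A slab of width $s$ contains at most a fraction $ks/(2r)$ of $E$.*

*(b) Suppose $r\le1$ and the center of $E$ lies in the unit ball. For $\xi\in\mathbb R^{k+1}$, the inequality $|\xi\cdot(x,1)|<\epsilon|\xi|$ holds on at most a fraction $4k\epsilon/r$ of $E$.*

*Proof.* The unit ball contains a double cone of volume $2\omega_{k-1}/k$, and its hyperplane sections have volume at most $\omega_{k-1}$. This gives (a).

For (b), we may assume $\epsilon<1/4$. Write $\xi=(a,b)$. If $|a|\le|\xi|/4$, then $|\xi\cdot(x,1)|\ge|b|-2|a|\ge|\xi|/4$ on $E$. Otherwise the set in question lies in a slab of width $8\epsilon$, and (a) applies. ∎

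**Lemma C.2.** *Let $N\ge1$ be an integer and $\lambda\ge100N$. Let $\phi$ be holomorphic near the disk $|s|\le4$ and real on the real axis, with $|\phi'/\lambda-1|\le1/10$ on the disk. Then, for every polynomial $q$ and $0\le a\le1$,*
$$\Big|\int q(s)\,(a-4s^2)_+^N\,\psi(\phi(s))\,ds\Big|\le4\cdot2^{-N}\max_{|s|\le4}|q(s)|.$$

*Proof.* Put $u=(\phi(s)-\phi(0))/\lambda$. The function $u-s$ is $\frac1{10}$-Lipschitz and vanishes at $0$. So $u$ has a holomorphic inverse $s(u)$ on $|u|\le3$, with $|s(u)|\le4$ and $|s'(u)|\le2$.

The integral becomes $\int b(u)\psi(\phi(0)+\lambda u)\,du$ over a subinterval of $[-1,1]$, where
$$b(u)=q(s(u))\,(a-4s(u)^2)^N\,s'(u).$$
This function vanishes to order $N$ at both endpoints. On $|u|\le3$ it is bounded by $2\cdot65^N\max|q|$. Integrate by parts $N$ times, and use $|\psi_N|\le1$ together with Cauchy's estimate for $b^{(N)}$. The integral is at most
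$$2\,\lambda^{-N}\cdot N!\,2^{-N}\cdot2\cdot65^N\max|q|\le4\cdot2^{-N}\max|q|.\qquad∎$$
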